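# When Testing a Uniform Sampler Needs the Fourth Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for Boolean formulas are often heuristic, so their output has to be tested. The tester Barbarik (Chakraborty and Meel 2019) runs a sampler on auxiliary formulas, and its soundness assumes that the sampler treats these formulas non-adversarially. Its stated cost is $\widetilde O(1/(\eta-\varepsilon)^4)$ samples for tolerance $\varepsilon$ and intolerance $\eta$. With a trusted conditional oracle, the exponent is known to be 2. This raises the question *whether the fourth power is ever necessary.*

We show that it is, when a good sampler must be accepted whether or not it obeys the assumption. Let $0\le\varepsilon<\eta\le0.9$, let calls to the sampler be independent, and let the formula have sufficiently many solutions. If every sampler that is $\varepsilon$-close to uniform in $\ell_1$ on the given formula must be accepted, the optimal cost at error $\delta\le1/3$ is $\Theta(\log(1/\delta)/(\eta-\varepsilon)^4)$. For fixed $\varepsilon>0$ and small $\eta-\varepsilon$, the same order is needed even if only samplers that are $\varepsilon$-close on *every* formula must be accepted. For pointwise closeness on the given formula, the optimal cost is $\Theta(\log(1/\delta)/(\eta^2-\varepsilon^2)^2)$. We also determine the cost of detecting each individual distribution whose density is bounded above and below: it is the inverse fourth power of a weak $\ell_4$ norm. The lower bounds do not cover the weakest requirement, in which only samplers that are pointwise close on every formula must be accepted.

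## 1 Introduction

Uniform sampling from the solutions of a formula is a basic step in probabilistic inference and in constrained random testing. Many fast samplers come without proofs. The number of solutions is usually so large that inspecting ordinary samples says little about their distribution.

Chakraborty and Meel (2019) got around this by exploiting the fact that a sampler accepts other inputs. Given a formula $\varphi$ and two solutions, their tester Barbarik builds a formula that admits only these two, and observes which one the sampler prefers. The *non-adversarial sampler assumption* says that the preference reflects the probabilities of the two solutions under $\varphi$. It is used only to prove that bad samplers are rejected. Good samplers have to be accepted without it.

This asymmetry separates sampler testing from distribution testing with a conditional oracle, where all answers are trusted. In that model Narayanan (2021) estimates the distance to uniformity within $\gamma$ from $\widetilde O(1/\gamma^2)$ samples, and the known lower bounds are quadratic too. One might therefore expect the exponent 4 to be a product of Barbarik's analysis. We ask *whether the asymmetry itself can force the fourth power.*

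Our main contribution is a positive answer, with matching bounds. Write $\gamma=\eta-\varepsilon$. The table gives the cost of rejecting all non-adversarial samplers that are $\eta$-far on $\varphi$, for $\eta\le0.9$ and sufficiently many solutions. A factor $\log(1/\delta)$ is omitted.

| The verifier must accept every sampler that is | Samples | Source |
|---|---|---|
| $\varepsilon$-close in $\ell_1$ on $\varphi$, and non-adversarial | $\widetilde O(1/\gamma^2)$ | Narayanan (2021) |
| pointwise $\varepsilon$-close on $\varphi$ | $\Theta(1/(\eta^2-\varepsilon^2)^2)$ | Theorems 1, 3 |
| $\varepsilon$-close in $\ell_1$ on $\varphi$ | $\Theta(1/\gamma^4)$ | Theorems 1, 3 |
| $\varepsilon$-close in $\ell_1$ on every formula (for $\gamma\le\varepsilon^3/20$) | $\Theta_\varepsilon(1/\gamma^4)$ | Theorems 1, 3 |

The second row is the acceptance condition in Chakraborty and Meel's definition of a sampler verifier. It is $\Theta(1/\gamma^4)$ whenever $\varepsilon/\eta$ is bounded away from 1. The lower bounds in the second and third rows persist even if bad samplers condition perfectly on arbitrary constraints, so redesigning the auxiliary formulas does not help.

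The obstruction is as follows. Give a constant fraction of the solutions hidden weights $1\pm\Theta(\gamma)$. Two samplers follow these weights on the auxiliary formulas, but only one of them follows them on $\varphi$. Learning one weight costs about $\gamma^{-2}$ samples, and about $\gamma^{-2}$ weights are needed to see whether the samples from $\varphi$ favor heavy solutions. We prove that no adaptive strategy avoids the product.

The exponent is not peculiar to this example. Theorems 2 and 4 show that every distribution with density $f\in[1/20,5]$ relative to uniform costs $\Theta(1/W)$ samples to detect, where $W=\max_s s^4\Pr[|f-1|\ge s]$ and the probability is over a uniform solution.

## 2 Notations and Preliminaries

Fix a CNF formula $\varphi$ with variable set $S=Supp(\varphi)$ and solution set $R=R_\varphi$, and let $N=|R|\ge3$. We write $\sigma_{\downarrow S}$ for the projection of an assignment on $S$, and $U$ for the uniform distribution on $R$. Norms of functions on $R$ are taken with respect to $U$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, which we do not optimize. Throughout, $0<\delta\le1/3$ and $\gamma=\eta-\varepsilon>0$.

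### 2.1 Samplers

A sampler $\mathcal G$ assigns to each satisfiable formula a distribution on its solutions. Each call returns one independent sample. We write $P$ for its distribution on $R$, and set
$$f(x)=N\,P(x),\qquad u=f-1 .$$
Thus $\mathsf E_U[u]=0$, and $\|u\|_1$ is the $\ell_1$ distance between $P$ and $U$.

**Definition 1.** On the formula $\varphi$, the sampler is an *$\varepsilon$-additive almost-uniform generator* ($\varepsilon$-AAU) if $\|u\|_\infty\le\varepsilon$. It is *$\varepsilon$-close* if $\|u\|_1\le\varepsilon$, and *$\eta$-far* if $\|u\|_1\ge\eta$. The same terms apply to any other formula.

A *pair formula* for distinct $x,y\in R$ is a formula over a superset of $S$ such that half of its solutions project to $x$ and the other half to $y$. Barbarik's subroutine Kernel is specified to produce such formulas. We may use any subroutine that does.

**Definition 2.** The sampler is *non-adversarial* if, on each pair formula for $x,y$ with $f(x)+f(y)>0$, its output projects to $x$ with probability $f(x)/(f(x)+f(y))$.

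It is *fully consistent* if, on every formula over a superset of $S$, it outputs each solution $\sigma$ with probability proportional to $f(\sigma_{\downarrow S})$, provided these weights are not all zero. Here $f=1$ outside $R$.

Fully consistent samplers are non-adversarial. Our upper bounds need the non-adversarial property only on the formulas that Kernel actually produces.

### 2.2 Sampler Verifiers

A verifier knows $\varphi$, may draw from $U$, and may call $\mathcal G$ on adaptively chosen formulas. Its cost is the worst-case number of samples. Our upper bounds count samples from both $U$ and $\mathcal G$. Our lower bounds count only calls to $\mathcal G$ and allow unlimited computation.

**Definition 3.** A verifier is *sound* if it rejects, with probability at least $1-\delta$, every non-adversarial sampler that is $\eta$-far on $\varphi$. It satisfies one of the following completeness conditions if it accepts, with probability at least $1-\delta$, every sampler that is

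- **(C1)** $\varepsilon$-AAU on $\varphi$;
- **(C2)** $\varepsilon$-close on $\varphi$;
- **(C3)** $\varepsilon$-close on every formula.

Condition (C2) implies the other two.

**Definition 4.** Let $P^*\ne U$ be a distribution on $R$ with density $f^*=NP^*\in[1/20,5]$. A *detector* for $P^*$ accepts every sampler that is exactly uniform on $\varphi$. It rejects every non-adversarial sampler whose distribution on $R$ is a permutation of $P^*$. Both guarantees hold with probability at least $1-\delta$. With $u^*=f^*-1$, put
$$W=W(P^*)=\max_{s>0}\ s^4\,U(|u^*|\ge s).$$

So $W^{1/4}$ is the weak $\ell_4$ norm of $u^*$. Integrating the tail bound $U(|u^*|\ge s)\le\min(1,W/s^4)$ gives, for all $a>0$,
$$\mathsf E_U[(u^*)^2]\le2\sqrt W,\qquad \mathsf E_U\big[(u^*)^2\,\mathbf 1\{|u^*|\ge a\}\big]\le 2W/a^2. \tag{1}$$

## 3 Background

Testing uniformity from ordinary samples costs $\Theta(\sqrt N/\eta^2)$ (Paninski 2008). Conditional sampling, introduced by Chakraborty et al. (2016) and by Canonne, Ron, and Servedio (2015), removes the dependence on $N$. The latter authors proved an upper bound $\widetilde O(1/\eta^2)$ using pairs, and a lower bound $\Omega(1/\eta^2)$ by a reduction from coin flipping. Narayanan (2021) extended the upper bound to tolerant testing. All these results trust the conditional answers in both the accepting and the rejecting case.

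Chakraborty and Meel (2019) use two versions of completeness. Their Definition 6 asks for (C1). Their Theorem 1 assumes that the sampler is $\varepsilon$-AAU on every formula. The two differ: Barbarik rejects a sampler that is uniform on $\varphi$ but always favors the lexicographically smaller member of a pair. We prove no lower bound for the weaker requirement of their Theorem 1. Meel, Pote, and Chakraborty (2020), who restate Barbarik's cost with $\eta-2\varepsilon$ in place of $\eta-\varepsilon$, and Pote and Meel (2022) extend the framework to weighted samplers. We know of no earlier lower bound that is superquadratic in $1/\gamma$ for testing uniform samplers.

Several ideas below come from earlier work.

- Hiding the origin of a sample from an untrusted party is the idea of the graph non-isomorphism protocol (Goldreich, Micali, and Wigderson 1991). Canonne et al. (2026) verify non-uniformity from a constant number of samples with a prover who knows the distribution. Here the role of the prover is played by noisy comparisons, each of which is charged.
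- Comparing against one calibrated reference point follows Canonne, Ron, and Servedio (2015) and Narayanan (2021). Our calibration identity is the acceptance ratio of Bennett (1976).
- Our quadratic statistic is the variational form of the $\chi^2$ divergence (see Nguyen, Wainwright, and Jordan 2010).
- Reducing an adaptive problem on many coins to stopping rules for one coin follows Lee and Valiant (2021).

## 4 Blindfold Algorithm

Our verifier, Blindfold, uses pair formulas only to give scores to solutions. The scoring procedure is not told whether its input came from $P$ or from $U$. A difference between the two average scores is therefore evidence about $P$ itself, whatever the sampler does on other formulas.

A *score* is a randomized procedure $T(x)$ with values in $[-3,3]$. Let $t(x)$ be its mean. Draw $X\sim P$ and $Y\sim U$, and define
$$\mathrm{Lin}(T)=T(X)-T(Y),\qquad \mathrm{Quad}(T)=2T(X)-2T(Y)-T(Y)\,T(Y),$$
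where every occurrence of $T$ is an independent run. Then
$$\mathsf E\,\mathrm{Lin}(T)=\mathsf E_U[ut],\qquad \mathsf E\,\mathrm{Quad}(T)=\mathsf E_U[2ut-t^2]. \tag{2}$$

Set $K=300$ and $\alpha=1/(2K^2)$. For an accuracy $\beta\le1$, let $n=\lceil C/\beta^2\rceil$ with $C$ sufficiently large. We use four subroutines.

- **Duel$(x,y)$** passes $x,y$ to Kernel in random order and draws one sample from the resulting formula. Its projection is the winner. If $x=y$, a fair coin decides which argument wins.
- **Champion$(x)$** duels $x$ against nine fresh samples from $U$. It returns $+1$ if $x$ wins all nine, and $-1$ otherwise.
- **Calibrate$(z,\beta)$** estimates $a=\Pr_{X\sim P}[z\text{ beats }X]$ and $b=\Pr_{Y\sim U}[Y\text{ beats }z]$ from $n$ fresh trials each. It returns $\hat w=\hat a/\hat b$, clipped to $[1/K,K]$. If $\hat b=0$, it returns 1.
- **Coin$(x)$**, given $z$ and $\hat w$, repeats Duel$(x,z)$ until it returns a value. After a win of $x$, it returns 1 with probability $\hat w/K$. After a win of $z$, it returns 0 with probability $2/K$.

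For every sampler, Coin uses at most $K^2$ duels in expectation.

**Algorithm 1** (one round of Blindfold, in mode C1 or C2)

1. Set $\beta=(\eta^2-\varepsilon^2)/200$ in mode C1, and $\beta=\gamma/100$ in mode C2.
2. Raise a flag if the average of $n$ copies of $\mathrm{Lin}(\text{Champion})$ exceeds $1.3$.
3. Draw $z\sim U$ and set $\hat w\leftarrow$ Calibrate$(z,\beta)$.
4. In mode C1, let $T(x)=3-\frac{9-\eta^2}{2}\,(1-\text{Coin}(x))$. Raise a flag if the average of $n$ copies of $\mathrm{Quad}(T)$ exceeds $(\eta^2+\varepsilon^2)/2$.
5. In mode C2, let $T(x)=+1$ if the average of $\lceil\beta^{-2}\rceil$ runs of Coin$(x)$ exceeds $1/3$, and $T(x)=-1$ otherwise. Raise a flag if the average of $n$ copies of $\mathrm{Lin}(T)$ exceeds $(\eta+\varepsilon)/2$.

Blindfold runs $\lceil C\log(1/\delta)\rceil$ independent rounds, each with a cap on its cost that is specified below. It returns REJECT if more than an $\alpha/2$ fraction of the rounds raise a flag, and ACCEPT otherwise.

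### 4.1 Theoretical Analysis

By Hoeffding's inequality, each average of $n$ copies in lines 2, 4 and 5 is within $\beta$ of its mean except with probability $\alpha/10$. In lines 4 and 5 this holds conditionally on $z$ and $\hat w$.

#### Completeness

**Lemma 1.** *Let $\eta\le1$. Suppose $\|u\|_2\le\varepsilon$ in mode C1, or $\|u\|_1\le\varepsilon$ in mode C2. Then a round raises a flag with probability at most $\alpha/5$, whatever $\mathcal G$ does on other formulas.*

*Proof.* By (2), the mean in line 2 is at most $\|u\|_1\le1$. The mean in line 4 is at most $\varepsilon^2$, because $2ut-t^2\le u^2$. The mean in line 5 is at most $\varepsilon$, because $|t|\le1$. Each threshold exceeds the corresponding bound by more than $\beta$. ∎

#### Soundness

Call $x$ *moderate* if $1/K\le f(x)\le K$. Let $h(x)$ be the mean of Coin$(x)$, and put
$$h_0=\frac{f}{f+2}=\frac{1+u}{3+u}.$$

**Lemma 2.** *Suppose that $\mathcal G$ is non-adversarial, that the moderate solutions have $U$-measure at least $K^{-2}$, and that $z$ is moderate. Then, with probability at least $0.9$ over Calibrate, $|h(x)-h_0(x)|\le\beta$ for all $x$.*

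*Proof.* Let $w=f(z)$. Then
$$b=\mathsf E_U\Big[\frac f{f+w}\Big]\ge\frac{K^{-2}}{1+K^2},\qquad a=\mathsf E_U\Big[f\cdot\frac w{f+w}\Big]=wb .$$
Both are bounded below by absolute constants. So with probability at least $0.9$, both estimates have relative error at most $\beta/3$. Clipping can only move $\hat w$ towards $w$, and hence $\xi=w/\hat w$ satisfies $|\xi-1|\le\beta$.

Coin$(x)$ returns 1 and 0 with odds $f(x)\hat w:2w$. Thus $h=f/(f+2\xi)$, and
$$|h-h_0|=\frac{2f\,|\xi-1|}{(f+2)(f+2\xi)}\le\beta. \qquad∎$$

**Lemma 3.** *Let $\eta\le1$. If $\mathcal G$ is non-adversarial and $\eta$-far on $\varphi$, then a round raises a flag with probability at least $\alpha$.*

*Proof.* First suppose that the moderate solutions have $U$-measure below $K^{-2}$. Since $U(f>K)\le1/K$, we have $U(f\ge1/K)\le2/K$. Also $P(f\le K)\le1/K+K\cdot K^{-2}=2/K$. So $X\sim P$ loses one of its nine duels with probability at most
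$$2/K+9(2/K+K^{-2})<0.1 .$$
In a full tournament among ten independent uniform solutions, at most one player wins every duel. By symmetry, $Y\sim U$ wins its nine duels with probability at most $0.1$. The mean in line 2 is therefore at least $1.6$, and a flag is raised with probability at least $1-\alpha/10$.

Otherwise $z$ is moderate with probability at least $2\alpha$, so the conclusion of Lemma 2 holds with probability at least $1.8\alpha$. It suffices to show that, in this event, the mean in line 4 or 5 exceeds its threshold by more than $\beta$.

*Mode C1.* The mean score $t$ is within $4.5\beta$ of
$$t_0=3-\frac{9-\eta^2}{3+u}=u+\frac{\eta^2-u^2}{3+u}.$$
Since $u\ge-1$ and $\eta\le1$, we have $|u|+\eta\le3+u$. Hence $|t_0-u|\le\big||u|-\eta\big|$, and
$$2ut_0-t_0^2=u^2-(t_0-u)^2\ge2\eta|u|-\eta^2 .$$
The right side has mean at least $\eta^2$. Both $t$ and $t_0$ lie in $[-3,3]$, so replacing $t_0$ by $t$ changes the mean by at most $(2\|u\|_1+6)\cdot4.5\beta\le45\beta$. The threshold is $\eta^2-100\beta$.

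*Mode C2.* Let $\hat h(x)$ be the average computed by $T(x)$. Then $\mathsf E|\hat h-h_0|\le3\beta/2$. Note that
$$h_0-\tfrac13=\frac{2u}{3(3+u)} .$$
If $u(x)\neq0$ and $T(x)\ne\operatorname{sign}u(x)$, then $|\hat h-h_0|\ge|h_0-\frac13|$. Markov's inequality gives
$$|u|-ut=2|u|\Pr[T\ne\operatorname{sign}u]\le\tfrac92(3+u)\beta .$$
Hence $\mathsf E_U[ut]\ge\eta-13.5\beta$. The threshold is $\eta-50\beta$. ∎

#### Query Complexity

**Theorem 1.** *Let $0\le\varepsilon<\eta\le1$. For every $\varphi$, Blindfold is sound. In mode C1 it satisfies (C1) with $O(\log(1/\delta)/(\eta^2-\varepsilon^2)^2)$ samples. In mode C2 it satisfies (C2), and hence (C3), with $O(\log(1/\delta)/\gamma^4)$ samples.*

*Proof.* For every sampler, the expected cost of a round is at most $C\beta^{-2}$ in mode C1 and $C\beta^{-4}$ in mode C2. Cap each round at $5/\alpha$ times this bound, and count an interrupted round as unflagged. By Markov's inequality and Lemmas 1 and 3, the flag probability is at most $\alpha/5$ in the accepting case and at least $4\alpha/5$ in the rejecting case. Hoeffding's inequality over the rounds completes the proof. ∎

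### 4.2 Detecting a Given Distribution

**Theorem 2.** *Every $P^*$ as in Definition 4 has a detector that uses $O(\log(1/\delta)/W)$ samples.*

*Proof.* Let $s\le4$ attain the maximum defining $W$, and let $m=U(|u^*|\ge s)$, so that $W=ms^4$. Choose a sign $\varsigma$ with $U(\varsigma u^*\ge s)\ge m/2$.

We describe a round and analyze it first in the rejecting case, where $u$ is a permutation of $u^*$. The choice of $s$ gives $U(|u|\ge s/2)\le16m$, and (1) gives $\|u\|_1\le2s$.

Draw $z\sim U$ and calibrate with $\beta=s/200$. Every solution is moderate, so the conclusion of Lemma 2 holds with probability at least $0.9$. Assume that it does.

As a function of $u\in[-1,4]$, $h_0$ has slope at least $2/49$. Let $h^*$ be its value at $u=3\varsigma s/4$. Then $\varsigma(h-h^*)\ge s/200$ where $\varsigma u\ge s$, and $\varsigma(h-h^*)\le-s/200$ where $\varsigma u\le s/2$.

The score $T(x)$ runs stages $j=1,\dots,k$, where $k=\lceil\log_4(24/m)\rceil$. Stage $j$ averages $\lceil Cj/s^2\rceil$ fresh runs of Coin$(x)$, and passes if the average $\hat h$ has $\varsigma(\hat h-h^*)>0$. The score is 0 as soon as a stage fails, and 1 if all stages pass. On the two sets above, stage $j$ errs with probability at most $4^{-j}$. So $t\ge2/3$ where $\varsigma u\ge s$, and $t\le m/24$ where $\varsigma u\le s/2$. Consequently,
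$$\varsigma\,\mathsf E_U[ut]\ge\frac{ms}3-\frac{2sm}{24}=\frac{ms}4,\qquad \mathsf E_U[t]\le17m,\qquad \mathsf E_P[t]\le85m .$$
The expected cost of scoring a uniform solution is
$$O(s^{-2})\Big(\sum_{j\ge1}j4^{1-j}+16mk^2\Big)=O(s^{-2}).$$
Under $P$ it is at most five times as large.

Take $n'=\lceil C/(ms^2)\rceil$ independent copies $Z_i\in\{-1,0,1\}$ of $\varsigma\,\mathrm{Lin}(T)$. Let $V=\sum|Z_i|$, and raise a flag if $\sum Z_i>4\sqrt V$. Both $\mathsf EV$ and $\mathrm{Var}(\sum Z_i)$ are at most $102n'm$. So, with probability at least $0.8$,
$$V\le1020\,n'm\qquad\text{and}\qquad\sum Z_i\ge n'ms/4-\sqrt{1020\,n'm}.$$
For large $C$ these inequalities force a flag. Cap the round at ten times the bound on its expected cost, which is $O(n'/s^2)=O(1/W)$. The flag probability is still at least $0.9\cdot0.7>0.6$.

If $P=U$, then given $z$ and $\hat w$ the $Z_i$ are independent and symmetric, whatever the sampler does on other formulas. Conditioning on all $|Z_i|$ and applying Hoeffding's inequality bounds the flag probability by $e^{-8}$. A majority vote over $O(\log(1/\delta))$ rounds gives the detector. ∎

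## 5 Lower Bounds

We construct pairs of samplers that agree on every formula except $\varphi$. We first reduce the task of distinguishing them to a question about one coin.

### 5.1 From Samplers to a Single Coin

A *profile* is a list of $N$ entries $(f_\ell,g_\ell)\in[1/20,5]^2$, each with a color. We require that $\sum f_\ell=N$, and that $f$ and $g$ have equal sums within each color.

Let $\mathcal F$ be a family of formulas over supersets of $S$, with $\varphi\notin\mathcal F$. For a bijection $\pi:R\to[N]$, define samplers $\mathcal G^{\rm yes}_\pi$ and $\mathcal G^{\rm no}_\pi$ as follows.

- On $\varphi$, they output $x$ with probability $g_{\pi(x)}/N$ and $f_{\pi(x)}/N$, respectively.
- On a formula in $\mathcal F$, both output a solution $\sigma$ with probability proportional to $f_{\pi(\sigma_{\downarrow S})}$. The weight is 1 if $\sigma_{\downarrow S}\notin R$.
- On all other formulas, both are uniform.

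In the *one-coin experiment*, an index $\ell$ is drawn with probability $g_\ell/N$. Given $\ell$, the flips $X_1,X_2,\dots$ are independent Bernoulli variables with mean $p=f_\ell/6$. Let $\mathcal H_j$ be generated by the color of $\ell$, the first $j$ flips, and any independent auxiliary randomness. In this section we write
$$u=f_\ell-1,\qquad r=f_\ell/g_\ell-1,\qquad M_j=\mathsf E[r\mid\mathcal H_j].$$
Then $M$ is a bounded martingale, and the condition on colors gives $M_0=0$.

**Definition 5.** The profile has *rate at most $\kappa$* if $\mathsf E[M_\tau^2]\le\kappa\,\mathsf E[\tau]$ for every stopping time $\tau$ with finite mean.

**Lemma 4.** *Suppose the profile has rate at most $\kappa$. Suppose a verifier makes at most $q$ calls, accepts every $\mathcal G^{\rm yes}_\pi$ and rejects every $\mathcal G^{\rm no}_\pi$, each with probability at least $1-\delta$. Then*
$$q\ge c\,\min\{\log(1/\delta)/\kappa,\ \sqrt{\delta N}\}.$$

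*Proof.* Let $\pi$ be uniformly random.

*Step 1: two operations suffice.* Let Draw return a sample on $\varphi$, and let Flip$(x)$ return a Bernoulli variable with mean $f_{\pi(x)}/6$. To simulate a call on $\psi\in\mathcal F$, pick uniform solutions $\sigma$ of $\psi$ until Flip$(\sigma_{\downarrow S})$ returns 1. When $\sigma_{\downarrow S}\notin R$, use a private coin with mean $1/6$ instead. Calls on the remaining formulas, and draws from $U$, need no operation.

Each trial succeeds with probability at least $1/120$. So the total number $B$ of operations satisfies
$$\mathsf E[B]\le120q,\qquad\mathsf E[B^2]\le2(120q)^2. \tag{3}$$

*Step 2: independent indices.* Call a solution *touched* once Draw has returned it or Flip has received it. Consider the following ideal experiment.

- Flip, on an untouched solution, first gives it an independent uniform index in $[N]$. All flips of a solution use its index.
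- Draw returns a uniform untouched solution and gives it an independent index $\ell$. This index has probability $g_\ell/N$ in the yes case and $f_\ell/N$ in the no case.
- The experiment stops, with a fixed verdict, if all $N$ solutions become touched.

The bounds (3) hold here as well. Suppose that $j$ solutions have been touched and have distinct indices. In the real experiment, a flip of a new solution gives it each unused index with probability $1/(N-j)\ge1/N$. Draw produces each pair of an untouched solution and an unused index with the same probability in both experiments. So every history with no repeated index and no early stop is at least as likely in the real experiment as in the ideal one.

A new ideal index repeats an old one with probability at most $5j/N$. The total variation distance between the experiments is therefore at most
$$\frac{5\,\mathsf E[B^2]}{2N}+\Pr[B\ge N]\le\frac{10^5q^2}N .$$
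If this exceeds $\delta/5$, then $q\ge c\sqrt{\delta N}$ and we are done. Otherwise the verifier errs with probability at most $\delta'=1.2\,\delta\le0.4$ in both ideal experiments.

*Step 3: divergence.* In the ideal yes experiment, generate in advance $q$ independent copies of the one-coin experiment. Use the $i$-th copy for the solution returned by the $i$-th Draw. Let $\tau_i$ be the total number of its flips that are used, with $\tau_i=0$ if there is no $i$-th Draw.

Treat all randomness outside copy $i$ as auxiliary. Whether flip $j+1$ of this copy is ever requested is determined by that randomness and the first $j$ flips. So $\tau_i$ is a stopping time, however the verifier interleaves its calls. Let $M^{(i)}$ be the martingale of copy $i$ at time $\tau_i$.

Let the transcript contain the private randomness, all answers, and the colors of the drawn solutions. Its likelihood factors over the touched solutions. Those first touched by Flip contribute the same factor in both cases. By Bayes' rule, the likelihood ratio of no to yes is $\prod_{i\le q}(1+M^{(i)})$.

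We have $\mathsf E[M^{(i)}]=0$ and $1+M^{(i)}\ge1/100$. Also $-\log(1+y)\le-y+y^2/(1+y)$ for $y>-1$. Hence
$$\mathrm{KL}(\text{yes}\,\|\,\text{no})\le100\sum_i\mathsf E[(M^{(i)})^2]\le100\,\kappa\,\mathsf E[B]\le12000\,\kappa q .$$
By data processing, this divergence is at least $(1-2\delta')\log\frac{1-\delta'}{\delta'}\ge c\log(1/\delta)$. ∎

The next lemma is the source of the fourth power. The information gained from one flip is bounded by a product of two second moments.

**Lemma 5.** *For every stopping time $\tau$ with finite mean,*
$$\mathsf E[M_\tau^2]\le4\,\mathsf E\sum_{j<\tau}\mathsf E[r^2\mid\mathcal H_j]\;\mathsf E[u^2\mid\mathcal H_j].$$

*Proof.* Let $\bar p=\mathsf E[p\mid\mathcal H_j]\in[1/120,5/6]$. Bayes' rule gives
$$M_{j+1}-M_j=\mathrm{Cov}(r,p\mid\mathcal H_j)\,\frac{X_{j+1}-\bar p}{\bar p(1-\bar p)} .$$
The conditional second moment of this increment is
$$\frac{\mathrm{Cov}(r,u\mid\mathcal H_j)^2}{36\,\bar p(1-\bar p)}\le4\,\mathrm{Cov}(r,u\mid\mathcal H_j)^2 .$$
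Apply Cauchy–Schwarz, and sum using the orthogonality of martingale increments. ∎

### 5.2 The Hard Samplers

**Theorem 3.** *Let $0\le\varepsilon<\eta\le0.9$, and let $\varphi$ be any formula with $N\ge C\gamma^{-8}\delta^{-1}\log^2(1/\delta)$ solutions. A sound verifier needs*

1. *$\Omega(\log(1/\delta)/(\eta^2-\varepsilon^2)^2)$ samples if it satisfies (C1);*
2. *$\Omega(\log(1/\delta)/\gamma^4)$ samples if it satisfies (C2);*
3. *$\Omega(\varepsilon^8\log(1/\delta)/\gamma^4)$ samples if it satisfies (C3) and $\gamma\le\varepsilon^3/20$.*

*Parts 1 and 2 hold even if only fully consistent $\eta$-far samplers have to be rejected. Part 3 holds even if the samplers to be accepted are also $\varepsilon$-AAU on every formula other than $\varphi$.*

*Proof.* In each part we give a profile and bound its rate by Lemma 5. Lemma 4 then finishes the proof, since $\sqrt{\delta N}\ge\log(1/\delta)/\gamma^4$. In parts 1 and 2, $\mathcal F$ consists of all formulas over supersets of $S$ other than $\varphi$. This makes $\mathcal G^{\rm no}_\pi$ fully consistent.

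*Part 1.* Let $\eta'=\eta+\gamma/20\le0.945$. Use one color. Take $\lfloor N/2\rfloor$ entries $(1+\eta',1+\varepsilon)$ and as many entries $(1-\eta',1-\varepsilon)$. If $N$ is odd, add the entry $(1,1)$.

The yes sampler is $\varepsilon$-AAU on $\varphi$. The no sampler has distance at least $\eta'-1/N\ge\eta$. Since $|r|\le11\gamma$ and $|u|\le2\eta$, the rate is $O(\eta^2\gamma^2)$, which is $O((\eta^2-\varepsilon^2)^2)$.

*Part 2.* For $\gamma>1/50$ the claim follows from part 1. Otherwise use two colors, splitting each sign $\pm$ evenly.

- Red: $2\lfloor0.475N\rfloor$ entries with $f=g=1\pm\varepsilon/0.95$.
- Blue: $2\lfloor N/40\rfloor$ entries with $f=1\pm40\gamma$ and $g=1$. All remaining entries are blue and equal to $(1,1)$.

The yes sampler has distance between $\varepsilon-2/N$ and $\varepsilon$. The blue entries add at least $2\gamma-2/N$ to the distance of the no sampler, which is therefore $\eta$-far.

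The color is known at time 0. A red coin has $r=0$, and a blue coin has $|r|=|u|\le40\gamma$. So the rate is at most $4(40\gamma)^4$.

*Part 3.* Now the yes sampler must also be close to uniform on the auxiliary formulas. Let $\mathcal F$ be the family of pair formulas, so that $\mathcal G^{\rm no}_\pi$ is non-adversarial. Put
$$\rho=\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}<4.4,\qquad\theta=\frac{\rho-1}{\rho+1},\qquad\text{so that}\qquad\varepsilon=\frac{2\theta}{1+\theta^2}.$$

We keep every $f_\ell$ in $[1/\rho,\rho]$. On a pair formula, the ratio of each output probability to the uniform probability then lies in
$$\Big[\frac2{1+\rho^2},\ \frac{2\rho^2}{1+\rho^2}\Big]=[1-\varepsilon,1+\varepsilon].$$
So both samplers are $\varepsilon$-AAU on every formula other than $\varphi$.

A density with the two values $\rho$ and $1/\rho$ has distance $2\theta$ from uniform, which is strictly more than $\varepsilon$. We can therefore reach distance $\varepsilon$ on part of the domain and keep the rest for blue entries. Let
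$$H=\Big\lfloor\frac{\varepsilon N}{2(\rho-1)}\Big\rfloor,\qquad L=\lceil\rho H\rceil .$$
Take $H$ red entries with $f=g=\rho$, and $L$ red entries with $f=g=1-(\rho-1)H/L\in[1/\rho,1]$. Their average is 1. They contribute $2H(\rho-1)/N\in[\varepsilon-7/N,\varepsilon]$ to the distance.

Since $\theta\ge\varepsilon/2$, we have $1-\varepsilon/(2\theta)=\varepsilon\theta/2\ge\varepsilon^2/4$. Hence
$$H+L\le\frac{\varepsilon N}{2\theta}+1\le\Big(1-\frac{\varepsilon^2}4\Big)N+1 .$$
Color the remaining entries blue. Give them $g=1$ and $f=1\pm s$ in equal numbers, where $s=10\gamma/\varepsilon^2$, with one entry $(1,1)$ if parity requires it. These values lie in $[1/\rho,\rho]$, because $s\le\varepsilon/2\le\theta\le1-1/\rho$.

At least $\varepsilon^2N/5$ entries have $f=1\pm s$. So the no sampler has distance at least $\varepsilon-7/N+2\gamma\ge\eta$, while the yes sampler is $\varepsilon$-close on $\varphi$. As in part 2, the rate is at most $4s^4=O(\gamma^4/\varepsilon^8)$. ∎

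### 5.3 A Lower Bound for Each Distribution

**Theorem 4.** *Let $P^*$ be as in Definition 4, and suppose $N\ge CW^{-2}\delta^{-1}\log^2(1/\delta)$. Every detector for $P^*$ needs $\Omega(\log(1/\delta)/W)$ samples, even if it only has to reject fully consistent samplers.*

*Proof.* Use the profile $f=f^*$, $g=1$ with one color, and the family $\mathcal F$ from parts 1 and 2 above. Then $r=u$. By Lemma 4, it suffices to show that the rate is $O(W)$. The difficulty is that a verifier may search for rare coins with large $|u|$.

Let $\mu$ be the law of $u$. Put $\lambda=W^{1/4}$ and $C_1=e^{126}$. Fix a stopping time $\tau$ with finite mean. Let $\nu$ be the first time $j$ at which $\mathsf E[u^2\mid\mathcal H_j]>8C_1\lambda^2$, and put
$$A=\{\nu\le\tau\},\qquad J=\mathsf E[u^2\mathbf 1_A].$$
Outside $A$ we have $M_\tau=M_{\tau\wedge\nu}$, and on $A$ we use $M_\tau^2\le\mathsf E[u^2\mid\mathcal H_\tau]$. With Lemma 5, this gives
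$$\mathsf E[M_\tau^2]\le\mathsf E[M_{\tau\wedge\nu}^2]+J\le4(8C_1)^2\,W\,\mathsf E[\tau]+J. \tag{4}$$
Conditioning at time $\nu$ gives
$$J\ge8C_1\lambda^2\Pr[A]. \tag{5}$$

It remains to bound $J$. Let $a,b$ be in the support of $\mu$. Write $\Pr_a$ and $\mathsf E_a$ for conditioning on $u=a$, and let $p_a=(1+a)/6$. Put
$$D_j=\sum_{i\le j}(X_i-p_b),\qquad D^*=\max_{j\le\tau}|D_j| .$$
The likelihood ratio of $\Pr_a$ to $\Pr_b$ on $\mathcal H_j$ is
$$\prod_{i\le j}\Big(1+\frac{(p_a-p_b)(X_i-p_b)}{p_b(1-p_b)}\Big)\le\exp\big(21\,|a-b|\,|D_j|\big).$$

Let $\zeta$ be the first time at which $|a-b||D_j|\ge1$. Up to and including this time, $|a-b||D_j|\le1+|a-b|\le6$, so the likelihood ratio is at most $C_1$. The event $\{\nu\le\tau<\zeta\}\cup\{\zeta\le\tau\}$ contains $A$ and is determined at time $\tau\wedge\zeta$. Therefore
$$\Pr\nolimits_a[A]\le C_1\Pr\nolimits_b[A]+C_1\Pr\nolimits_b\big[|a-b|D^*\ge1\big]. \tag{6}$$

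Now let $|b|\le2\lambda$. If $|a-b|D^*\ge1$, then $|a|D^*\ge1/2$ or $4\lambda D^*\ge1$. By (1),
$$\int a^2\,\mathbf 1\{|a-b|D^*\ge1\}\,d\mu(a)\le8W(D^*)^2+2\lambda^2(4\lambda D^*)^2=40W(D^*)^2 .$$
Under $\Pr_b$, the walk $D$ is a martingale whose steps have variance at most $1/4$. Doob's inequality gives $\mathsf E_b[(D^*)^2]\le\mathsf E_b[\tau]$. Multiplying (6) by $a^2$ and integrating over $a$, we obtain
$$J\le2C_1\lambda^2\Pr\nolimits_b[A]+40C_1W\,\mathsf E_b[\tau].$$

Finally integrate over $\{|b|\le2\lambda\}$, which has $\mu$-measure at least $15/16$. By (5),
$$\tfrac{15}{16}J\le2C_1\lambda^2\Pr[A]+40C_1W\,\mathsf E[\tau]\le\tfrac14J+40C_1W\,\mathsf E[\tau].$$
Thus $J\le60C_1W\,\mathsf E[\tau]$, and (4) shows that the rate is $O(W)$. ∎

## 6 Conclusion

Using the non-adversarial assumption only for soundness has a polynomial cost. With $\ell_1$ tolerance, the exponent of $1/(\eta-\varepsilon)$ rises from 2 to exactly 4. For fixed $\varepsilon>0$, this happens even when good samplers are close to uniform on every formula. With pointwise tolerance on the given formula, the optimal cost is $\Theta(\log(1/\delta)/(\eta^2-\varepsilon^2)^2)$.

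These bounds are for $\eta\le0.9$, independent calls and sufficiently many solutions. Our constants are large, and we make no claim about practical performance. We leave open the range $\eta>0.9$ and the exact dependence on $\varepsilon$ under (C3).

## References

Bennett, C. H. 1976. Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22(2).

Canonne, C. L.; Polgar, S.; Singh, A. V.; Thyagarajan, S. A.; and Yang, J. Q. 2026. Verification of statistical properties: Redefining the possible. arXiv:2611.26951.

Canonne, C. L.; Ron, D.; and Servedio, R. A. 2015. Testing probability distributions using conditional samples. *SIAM J. Comput.* 44(3).

Chakraborty, S.; Fischer, E.; Goldhirsh, Y.; and Matsliah, A. 2016. On the power of conditional samples in distribution testing. *SIAM J. Comput.* 45(4).

Chakraborty, S., and Meel, K. S. 2019. On testing of uniform samplers. In *Proc. of AAAI*.

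Goldreich, O.; Micali, S.; and Wigderson, A. 1991. Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. *J. ACM* 38(3).

Lee, J. C. H., and Valiant, P. 2021. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *Proc. of SODA*. arXiv:1904.09228.

Meel, K. S.; Pote, Y.; and Chakraborty, S. 2020. On testing of samplers. In *Proc. of NeurIPS*. arXiv:2010.12918.

Narayanan, S. 2021. On tolerant distribution testing in the conditional sampling model. In *Proc. of SODA*. arXiv:2007.09895.

Nguyen, X.; Wainwright, M. J.; and Jordan, M. I. 2010. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory* 56(11).

Paninski, L. 2008. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory* 54(10).

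Pote, Y., and Meel, K. S. 2022. On scalable testing of samplers. In *Proc. of NeurIPS*. arXiv:2306.13958.
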